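\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{A Single-Device Limit on Knowledge Aggregation in Over-the-Air Federated Distillation with Many Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated distillation (FD) lets wireless devices (WDs) learn together by exchanging one averaged soft prediction per class. In over-the-air FD, the $K$ class averages are aggregated one after another, which takes on the order of $K^2$ slots. If the server has $N$ antennas and each WD holds few labels, dimension counting leaves room for aggregating up to $\min\{N,K\}$ classes at once. In this paper, we prove that there is no such gain once the number of WDs is polylogarithmic in the signal-to-noise ratio $P$. We consider one round of $T$ slots without feedback, with single-antenna WDs whose channels are independent and have laws with a common component. Suppose that each class has its own group of at least a constant times $\log^2(2+P)$ WDs, with aggregation weights at least $\beta$. Then, with high probability, every transceiver has worst-case mean squared error at least a constant times $\beta^2(1+P)^{-2T/(K(K-1))}$. The constants depend only on $K$, $N$, $T$ and the channel laws. The bound covers nonlinear and randomized transceivers with perfect global channel knowledge. Its proof shows that one virtual WD can imitate the contributions of all classes. Under Rayleigh block fading, with $P^{o(1)}$ WDs and $\beta=P^{-o(1)}$, channel inversion with one fixed beamformer attains the resulting error exponent. We further show that, for general channel laws, the bound can fail with order $\log P/\log\log P$ WDs per class.
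\end{abstract}

\begin{IEEEkeywords}
Federated distillation, over-the-air computation, spatial multiplexing, interference alignment, converse bounds.
\end{IEEEkeywords}

\section{Introduction}
Training large models across wireless devices (WDs) is limited by the uplink. Federated distillation (FD) reduces the traffic by exchanging model outputs \cite{jeong}. For each of the $K$ classes, a WD averages the soft predictions of its samples in that class. A parameter server (PS) then averages these vectors, called knowledge, over the WDs. Since only the averages are needed, they can be formed by over-the-air computation \cite{nazer,ahn}.

The authors in \cite{hu} designed transceivers for over-the-air FD with an $N$-antenna PS. Their scheme gives each class its own $K$ slots, inverts the channels, and applies one receive beamformer. They optimized the powers and the beamformer within this architecture. The architecture itself raises a question. A WD that holds a single label has only $K-1$ numbers to report, and it is silent in most of the $K^2$ slots. Meanwhile, the PS discards $N-1$ of its $N$ observations in every slot. Can a better transceiver use the antennas to aggregate several classes at once?

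Several results suggest that it can. Multiple sums are computed in parallel when the WDs also have several antennas \cite{zhu}. The degrees of freedom of multi-antenna computation with two transmitters and two receivers were studied in \cite{dong}, and transceivers for concurrent learning tasks were designed in \cite{zhong}. For single-antenna transmitters and time-varying channels, the authors in \cite{sempere} showed that disjoint clusters of any fixed size can each use half of the channel as the block length grows. Over constant channels, real interference alignment \cite{motahari} attains the full degrees of freedom of compute-and-forward \cite{niesen}.

One might object that a few antennas cannot separate large groups of users. This objection has failed before. The authors in \cite{wsk} conjectured that the multiplexing gain of the compound broadcast channel disappears as the number of channel states grows. The conjecture was refuted in \cite{maddah,gou}, where nonlinear alignment keeps a gain for every fixed number of states. The converse techniques closest to our question do not exclude such schemes here. The bound in \cite{davoodi} relies on imperfect channel state information (CSI), and the bound in \cite{li} concerns vector-space alignment.

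The difficulty is therefore twofold. First, arbitrary encoders have no algebraic structure to exploit. Second, they are chosen after all channels are known, so the channel of a WD cannot be treated as independent of the design. We overcome both obstacles with a symmetry of FD: if two WDs exchange their contributions to a class, the global knowledge does not change. The contributions of this paper are as follows. All of them concern one round of $T$ slots without feedback, at signal-to-noise ratio (SNR) $P$.
\begin{itemize}
\item We prove a finite-SNR lower bound on the mean squared error (MSE) of every transceiver with perfect global CSI. It needs independent channels whose laws have a common component, and a separate group of order $\log^2P$ WDs for each class when $K,N,T$ are fixed. Its SNR exponent is that of a single-antenna link.
\item We determine the optimal SNR exponent under Rayleigh block fading, when the groups are much larger than $\log^2P$, and the number of WDs and the inverse weights are $P^{o(1)}$. It equals $2T/(K(K-1))$, whatever the number of antennas and however few labels each WD holds.
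\item Under the conditions of the lower bound and block fading, with $T=K(K-1)/2$, comparable weights and no deep fades, we show that analog channel inversion is optimal within a factor that does not grow with the SNR or the number of WDs.
\item We construct channel laws for which the lower bound fails with order $\log P/\log\log P$ WDs per class. A polylogarithmic requirement is thus unavoidable in a theorem for general channel laws.
\end{itemize}
To our knowledge, this is the first converse that excludes spatial multiplexing of separate sums for arbitrary transceivers with perfect CSI and polylogarithmically many users. The proof borrows three ideas. Small entropy increments force a random walk to be almost invariant \cite{kv}. Almost-periods can be found from a small random sample \cite{cs}. Hypotheses with short descriptions generalize from a sample to its law \cite{occam}.

Section II describes the system. Section III formulates the problem and states the converse. Section IV gives matching transceivers, and Section V examines the required number of WDs. Section VI concludes the paper. Logarithms are natural.

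\section{System Model}
\subsection{FD System}
There are $M$ single-antenna WDs, an $N$-antenna PS, and $K\ge2$ classes. WD $i$ has $B_i^k\ge0$ samples of class $k$. Every class occurs at some WD, and we put $\beta_i^k=B_i^k/\sum_jB_j^k$. For each class that it holds, WD $i$ computes its local knowledge $\mathbf q_i^k$, a probability vector in $\mathbb R^K$. As in \cite{hu}, the PS wants
\begin{equation}
\mathbf q^k=\sum_{i=1}^M\beta_i^k\mathbf q_i^k,\qquad k=1,\dots,K.
\end{equation}
Each $\mathbf q^k$ is determined by its first $d=K-1$ entries, so the global knowledge has $D=Kd$ real coordinates. We study one training round and omit its index.

\subsection{Transmit Signal Design}
The round has $T$ uplink slots. WD $i$ sends $\mathbf x_i\in\mathbb C^T$ with
\begin{equation}\label{power}
\|\mathbf x_i\|^2\le TP.
\end{equation}
This signal may be any measurable function of the WD's own local knowledge, all channels, all dataset sizes, and a random seed shared by all nodes. The seed is independent of the knowledge and the noise. There is no feedback within the round, and no separate link carries statistics of the local knowledge. The transceivers constructed in this paper also meet the peak constraint $|x_i[t]|^2\le P$.

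\subsection{Soft Prediction Aggregation}
The PS observes
\begin{equation}\label{channel}
\mathbf y=\sum_{i=1}^M\mathbf H_i\mathbf x_i+\mathbf n,\qquad \mathbf n\sim\mathcal{CN}(\mathbf 0,\mathbf I_{NT}),
\end{equation}
where $\mathbf H_i\in\mathbb C^{NT\times T}$. The block fading model of \cite{hu} is the case $\mathbf H_i=\mathbf I_T\otimes\mathbf h_i$ with $\mathbf h_i\in\mathbb C^N$. Our converse allows arbitrary matrices, so it also covers fast fading and multipath. The estimates $\hat{\mathbf r}^1,\dots,\hat{\mathbf r}^K$ may be any measurable functions of $\mathbf y$, the channels, the dataset sizes and the seed.

\section{Problem Formulation and Converse Analysis}
\subsection{Problem Formulation}
The channel affects the model update in FD only through the errors $\hat{\mathbf r}^k-\mathbf q^k$. For given channels, we therefore consider
\begin{equation}
\mathcal E^\ast=\inf_{\text{transceivers}}\ \sup_{\{\mathbf q_i^k\}}\ \E\Big[\sum_{k=1}^K\|\hat{\mathbf r}^k-\mathbf q^k\|^2\Big],
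\end{equation}
where the expectation is over the noise and the seed. Define
\begin{equation}
\rho=\frac{2T}{K(K-1)}.
\end{equation}
This is the number of real dimensions at one antenna per coordinate of the global knowledge. Suppose that every WD holds one label. The PS has $N\rho$ dimensions per desired coordinate, and a WD has $K\rho$ dimensions per local coordinate. Dimension counting thus leaves room for an MSE of order $P^{-\min\{N,K\}\rho}$.

\subsection{Converse Analysis}
We make two assumptions.

\begin{assumption}\label{a1}
There are fixed disjoint groups $\mathcal M_1,\dots,\mathcal M_K$ of $m$ WDs each, and a number $\beta>0$, such that $\beta_i^k\ge\beta$ for all $k$ and all $i\in\mathcal M_k$.
\end{assumption}

\begin{assumption}\label{a2}
The channels of the WDs in these groups are independent. There are $\kappa\in(0,1]$, $G>0$, and a probability measure $\mu$ on the matrices of spectral norm at most $\sqrt G$, such that $\Pr(\mathbf H_i\in\cdot)\ge\kappa\mu(\cdot)$ for each of these WDs.
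\end{assumption}

Assumption \ref{a1} does not restrict the other labels of these WDs, or the remaining WDs. Assumption \ref{a2} holds for all independent and identically distributed (IID) channels, with $\kappa=1/2$ and $G$ any positive upper bound on a median of $\|\mathbf H_i\|_2^2$. It also holds for independent Rayleigh channels $\mathbf h_i\sim\mathcal{CN}(\mathbf 0,\sigma_i^2\mathbf I)$ with $\sigma_-\le\sigma_i\le\sigma_+$. In that case, comparing densities gives $G=2N\sigma_-^2$ and $\kappa=(\sigma_-/\sigma_+)^{2N}/2$. Some overlap between the laws is needed, since classes arriving from orthogonal directions are separated at no cost.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Suppose that Assumptions \ref{a1} and \ref{a2} hold, and that
\begin{equation}\label{threshold}
\kappa m\ge CK^3N^2T^2\Lambda^2,\quad \Lambda=\log\big(KNT(2+GP)\big).
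\end{equation}
Then, with probability at least $1-2Ke^{-\kappa m/(1024K)}$ over the channels,
\begin{equation}\label{lower}
\mathcal E^\ast\ge\frac{\beta^2}{137}\,\big[e(1+4K^2GP)\big]^{-\rho}.
\end{equation}
If $\beta_i^k=\beta$ for all $k$ and $i\in\mathcal M_k$, the same bound holds for the average MSE of every transceiver when the local knowledge vectors are independent and uniform on the simplex.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The exponent in (\ref{lower}) does not involve $N$. It is the exponent of a single WD that knows all $K$ vectors and sends them through its one antenna. Compared with dimension counting for single-label WDs, it is smaller by the factor $\min\{N,K\}$.

The proof constructs such a WD in three steps. First, random exchanges of knowledge within a group create interference that carries no information about the class average. Its entropy is $O(\log P)$, so after $O(\log P)$ exchanges a further one hardly changes its law. Against this interference, most WDs in the group can imitate a given member.

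Second, the interference is described by $O(\log P)$ vectors of $O(\log P)$ bits each. A group satisfying (\ref{threshold}) is too large for so short a description to be fitted to its particular channels. Hence a WD with a fresh channel drawn from $\mu$ can also perform the imitation.

Third, $\mu$ is common to all groups, so one fresh channel works for all $K$ classes together. The PS then learns essentially no more about the $K$ imitated WDs than one antenna can convey.

\section{Order-Optimal Transceiver Design}
In this section, we assume block fading and compare (\ref{lower}) with transceivers that use channel inversion and a single receive beamformer.

\subsection{Single-Beamformer Transceivers}
Fix a unit vector $\mathbf w\in\mathbb C^N$, and put
\begin{equation}
g=\min_i|\mathbf w^H\mathbf h_i|^2,\qquad \beta_{\max}=\max_{i,k}\beta_i^k.
\end{equation}
Both designs below are standard. The first is the class-by-class analog scheme of \cite{hu}, except that it uses both quadratures, omits the redundant last entry, and scales the signals by a fixed number. The second sends digits.

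\begin{proposition}\label{ach}
Suppose that $g>0$.

(a) If $T=K(K-1)/2$, analog channel inversion has worst-case MSE at most $2K(K-1)\beta_{\max}^2/(gP)$.

(b) For every $T$ and every integer $Q\ge2$, digital channel inversion has worst-case MSE at most
\begin{equation}\label{digital}
K^3M^2Q^{-4T}+8KT\exp\Big(-\frac{gP}{8(MQ)^{2D}}\Big).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Optimality Analysis}
\begin{corollary}\label{const}
Let $T=K(K-1)/2$, $GP\ge1$ and $g>0$. Under the hypotheses of Theorem \ref{main}, and with the probability stated there, the worst-case MSE of analog channel inversion is at most
\begin{equation}
3200\,K^4\,\frac Gg\Big(\frac{\beta_{\max}}{\beta}\Big)^2\mathcal E^\ast .
\end{equation}
\end{corollary}
\begin{proof}
Divide the bound in Proposition \ref{ach}(a) by (\ref{lower}), and use $1+4K^2GP\le4.25K^2GP$.
\end{proof}

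For fixed $K$, the factor is bounded if the weights are comparable and no WD is in a deep fade along $\mathbf w$. Deep fades do occur under Rayleigh fading, but they leave the exponent unchanged.

\begin{corollary}\label{exponent}
Fix $K,N,T$ and $0<\sigma_-\le\sigma_+$. Let the channels $\mathbf h_i\sim\mathcal{CN}(\mathbf 0,\sigma_i^2\mathbf I)$ be independent, with $\sigma_i\in[\sigma_-,\sigma_+]$. Suppose that Assumption \ref{a1} holds and that, as $P\to\infty$,
\[
m/\log^2P\to\infty,\qquad M=P^{o(1)},\qquad\beta=P^{-o(1)}.
\]
Then
\begin{equation}
-\frac{\log\mathcal E^\ast}{\log P}\longrightarrow\frac{2T}{K(K-1)}\quad\text{in probability}.
\end{equation}
This exponent is attained using only one antenna of the PS.
\end{corollary}
\begin{proof}
Theorem \ref{main} gives $\mathcal E^\ast\ge P^{-\rho-o(1)}$ with probability tending to one. Conversely, let $\mathbf w$ select the first antenna. Then $\Pr(g<t)\le Mt/\sigma_-^2$, so $g\ge1/(M\log P)$ with probability tending to one. For fixed $\epsilon\in(0,1)$, take $Q=\lfloor P^{(1-\epsilon)/(2D)}\rfloor$. The first term of (\ref{digital}) is $P^{-(1-\epsilon)\rho+o(1)}$, and the second is at most $\exp(-P^{\epsilon-o(1)})$. Let $\epsilon$ tend to zero.
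\end{proof}

In this regime, an MSE of $P^{-1+o(1)}$ therefore requires at least $K(K-1)/2$ slots. The quadratic air time of over-the-air FD is necessary even if each WD has only $K-1$ numbers to report.

\section{The Required Number of WDs}
It is natural to ask whether the right side of (\ref{threshold}) must grow with the SNR. The next result shows that it must, almost as fast as $\log P$.

\begin{proposition}\label{need}
Let $K=N=2$ and $T=1$. Let each class be held by $m$ single-label WDs of weight $\beta=1/m$. For every sufficiently large $m$, there are an SNR $P$ with
\begin{equation}\label{mP}
m=\Big(\frac1{32}+o(1)\Big)\frac{\log P}{\log\log P}
\end{equation}
and a law $\mu$ on $\{\mathbf h:\|\mathbf h\|^2\le2\}$, depending on $m$, with the following property. For IID channels from $\mu$, with probability at least $1-1/m$,
\begin{equation}
\mathcal E^\ast=O\Big(\frac{\log^3m}{m^3}\cdot\frac{\beta^2}{P}\Big).
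\end{equation}
\end{proposition}
\begin{proof}
See Appendix C.
\end{proof}

Here Assumptions \ref{a1} and \ref{a2} hold with $\kappa=1$ and $G=2$, and the right side of (\ref{lower}) is of order $\beta^2/P$. The bound thus fails by an unbounded factor. For these $K,N,T$, the group size that guarantees (\ref{lower}) for all channel laws lies between order $\log P/\log\log P$ and order $\log^2P$.

\section{Conclusions and Future Directions}
We asked whether a multi-antenna PS can aggregate several classes at once in over-the-air FD. For independent channels with a common component and no feedback, we proved that order $\log^2P$ WDs per class restrict every transceiver to the SNR exponent of one antenna. Channel inversion with one beamformer matches this limit under the conditions of Corollaries \ref{const} and \ref{exponent}. We also showed that nearly $\log P$ WDs per class are needed for the bound to hold for all channel laws.

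Several questions remain. We have not closed the gap between these two group sizes. Proposition \ref{need} uses special channel laws, and the threshold for Rayleigh fading may be much smaller. The constant and the dependence on $K,N,T$ in (\ref{threshold}) are large, so the theorem does not cover small systems such as the 50-device experiments of \cite{hu}. Finally, our bound concerns the aggregation error in one round. It would be useful to extend it to feedback, and to the learning performance over many rounds.

\appendices
\section{Proof of Theorem \ref{main}}
Multiply (\ref{channel}) by $\sqrt2$ and identify $\mathbb C^{NT}$ with $\mathbb R^b$, where $b=2NT$. The noise becomes $\mathcal N(\mathbf 0,\mathbf I_b)$. A WD with channel $\mathbf H$ contributes a point of
\[
\mathcal X(\mathbf H)=\{\sqrt2\,\mathbf H\mathbf x:\|\mathbf x\|^2\le TP\}.
\]
This set is compact, convex and symmetric, and it lies in a subspace of real dimension $2T$. If $\|\mathbf H\|_2^2\le G$, its points have norm at most $R=\sqrt{2TGP}$. Put
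\[
\theta=\frac1{32K},\quad L=\lceil2^{15}K^2b\Lambda\rceil,\quad s=\lceil\kappa m/2\rceil .
\]
Note that $\Lambda>1$. For sufficiently large $C$, condition (\ref{threshold}) gives $2L\le\theta s$.

For a possibly empty list $\mathcal L=(\bm\Delta_1,\dots,\bm\Delta_l)$ of vectors in $\mathbb R^b$, define
\begin{equation}\label{Z}
\mathbf z_{\mathcal L}=\sum_{t=1}^l\xi_t\bm\Delta_t+\mathbf n',\qquad
\tau_{\mathcal L}(\mathbf u)=\TV(\mathbf z_{\mathcal L},\mathbf z_{\mathcal L}+\mathbf u).
\end{equation}
Here the $\xi_t$ are uniform on $\{0,1\}$, $\mathbf n'\sim\mathcal N(\mathbf 0,\mathbf I_b/K)$, and all are independent. The symbol $\TV\in[0,1]$ denotes the total variation distance between laws. Also define
\begin{equation}\label{phi}
\phi_{\mathcal L,\mathbf u}(\mathbf H)=\min_{\mathbf v\in2\mathcal X(\mathbf H)}\tau_{\mathcal L}(\mathbf u-\mathbf v).
\end{equation}
This continuous function measures how well a WD with channel $\mathbf H$ can imitate the displacement $\mathbf u$ against the interference $\mathbf z_{\mathcal L}$. We first prove three lemmas.

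\begin{lemma}\label{entropy}
Let $\bm\Delta_1,\dots,\bm\Delta_L$ have norm at most $4R$, and let $\mathcal L_r=(\bm\Delta_1,\dots,\bm\Delta_{r-1})$. Then
\[
\sum_{r=1}^L\tau_{\mathcal L_r}(\bm\Delta_r)^2\le L\theta^2 .
\]
\end{lemma}
\begin{proof}
Write $\mathbf z_r=\mathbf z_{\mathcal L_{r+1}}$, and let $h$ denote differential entropy. The law of $\mathbf z_r$ is the equal mixture of the laws of $\mathbf z_{r-1}$ and $\mathbf z_{r-1}+\bm\Delta_r$. Each component has distance $\tau_{\mathcal L_r}(\bm\Delta_r)/2$ from the mixture. Pinsker's inequality gives
\[
h(\mathbf z_r)-h(\mathbf z_{r-1})=I(\xi_r;\mathbf z_r)\ge\tfrac12\tau_{\mathcal L_r}(\bm\Delta_r)^2 .
\]
The covariance of $\mathbf z_L$ has trace at most $b/K+4LR^2$. Since $R^2/b\le GP$, the Gaussian entropy bound yields
\[
h(\mathbf z_L)-h(\mathbf z_0)\le\tfrac b2\log(1+4KLGP).
\]
Finally, $1+4KLGP\le2^{19}K^3NT(2+GP)\Lambda$, whose logarithm is at most $18\Lambda$. The sum in the lemma is thus at most $18b\Lambda$, whereas $L\theta^2\ge32b\Lambda$.
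\end{proof}

\begin{lemma}\label{uniform}
Let $\mathbf H_1,\dots,\mathbf H_s$ be IID with law $\mu$. With probability at least $1-e^{-\theta s/16}$,
\begin{equation}\label{gen}
\int\phi_{\mathcal L,\mathbf u}\,d\mu\le\frac2s\sum_{i=1}^s\phi_{\mathcal L,\mathbf u}(\mathbf H_i)+4\theta
\end{equation}
simultaneously for all $\|\mathbf u\|\le4R$ and all lists $\mathcal L$ of fewer than $L$ vectors of norm at most $4R$.
\end{lemma}
\begin{proof}
Pad each list with zeros to length $L-1$. Two Gaussians of covariance $\mathbf I_b/K$ whose means are at distance $t$ have total variation distance at most $\sqrt Kt/2$. Move $\mathbf u$ and each vector of $\mathcal L$ by at most $\delta=\theta/(\sqrt KL)$. Conditioning on the bits shows that the laws of $\mathbf z_{\mathcal L}$ and $\mathbf z_{\mathcal L}+\mathbf u-\mathbf v$ each move by at most $\theta/2$, for every $\mathbf v$. Hence $\phi_{\mathcal L,\mathbf u}$ changes by at most $\theta$, uniformly in $\mathbf H$.

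The ball of radius $4R$ has a $\delta$-net with at most $(1+8R/\delta)^b$ points. All the functions are therefore within $\theta$ of a fixed finite family $\mathcal F$ of such functions, with
\[
\log|\mathcal F|\le bL\log(1+8R/\delta)\le C'K^2b^2\Lambda^2
\]
for an absolute constant $C'$. For sufficiently large $C$, condition (\ref{threshold}) makes this at most $\theta s/16$.

Let $\phi\in\mathcal F$ have mean greater than $\theta$. By the Chernoff bound for $[0,1]$-valued variables, its empirical mean is less than half its mean with probability at most $e^{-\theta s/8}$. By a union bound, with the stated probability every $\phi\in\mathcal F$ has mean at most twice its empirical mean plus $\theta$. Approximating a general function by a member of $\mathcal F$ adds at most $3\theta$.
\end{proof}

The event in Lemma \ref{uniform} does not involve the transceiver. This is why the encoders may depend on all channels. Let
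\[
\mathcal A=\{\mathbf a\in\mathbb R^d:\mathbf a\ge\mathbf 0,\ \mathbf 1^\top\mathbf a\le\beta\}.
\]

\begin{lemma}\label{imitate}
Fix channels $\mathbf H_1,\dots,\mathbf H_s$ of norm at most $\sqrt G$ for which the conclusion of Lemma \ref{uniform} holds. Fix arbitrary measurable maps $f_i:\mathcal A\to\mathcal X(\mathbf H_i)$. Let $j_1,\dots,j_s$ be a uniformly random ordering of $1,\dots,s$. Independently, let $\bm\alpha_r,\bm\alpha'_r$, $1\le r\le L$, be IID uniform on $\mathcal A$. Put
\begin{align*}
\mathbf u_r&=f_{j_{2r-1}}(\bm\alpha'_r)-f_{j_{2r-1}}(\bm\alpha_r),\\
\bm\Delta_r&=\mathbf u_r-\big[f_{j_{2r}}(\bm\alpha'_r)-f_{j_{2r}}(\bm\alpha_r)\big],
\end{align*}
and $\mathcal L_r=(\bm\Delta_1,\dots,\bm\Delta_{r-1})$. Then there is a deterministic $r\in\{1,\dots,L\}$ such that
\[
\E\int\phi_{\mathcal L_r,\mathbf u_r}\,d\mu\le8\theta .
\]
\end{lemma}
\begin{proof}
We have $\|\mathbf u_r\|\le2R$ and $\|\bm\Delta_r\|\le4R$. Taking expectations in Lemma \ref{entropy} and applying Jensen's inequality gives an $r$ with $\E[\tau_{\mathcal L_r}(\bm\Delta_r)]\le\theta$. The bracket in the definition of $\bm\Delta_r$ belongs to $2\mathcal X(\mathbf H_{j_{2r}})$. By (\ref{phi}),
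\[
\E\big[\phi_{\mathcal L_r,\mathbf u_r}(\mathbf H_{j_{2r}})\big]\le\theta .
\]
Condition on $j_1,\dots,j_{2r-1}$ and all $\bm\alpha_t,\bm\alpha'_t$. This fixes $\mathcal L_r$ and $\mathbf u_r$, and leaves $j_{2r}$ uniform on the unused indices. Fewer than $2L$ indices are used, and $0\le\phi\le1$. Thus
\[
\E\Big[\frac1s\sum_{i=1}^s\phi_{\mathcal L_r,\mathbf u_r}(\mathbf H_i)\Big]\le\theta+\frac{2L}s\le2\theta .
\]
Taking expectations in (\ref{gen}) proves the lemma.
\end{proof}

We now prove the theorem in five steps.

\emph{Step 1: The channel event.}
By Assumption \ref{a2}, each channel in the groups can be generated by marking the WD with probability $\kappa$, independently. Marked WDs draw their channels from $\mu$, and the others from the residual laws. A group has fewer than $s$ marked WDs with probability at most $e^{-\kappa m/8}$. Otherwise, select its first $s$ marked WDs. Given the marks, their channels are IID with law $\mu$.

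Since $\theta s/16\ge\kappa m/(1024K)$, the selection succeeds and the conclusion of Lemma \ref{uniform} holds in all $K$ groups with the probability stated in the theorem. Fix such channels and any transceiver.

\emph{Step 2: The prior.}
For $i\in\mathcal M_k$, let the first $d$ entries of $\beta_i^k\mathbf q_i^k$ form a uniform point $\mathbf a_i$ of $\mathcal A$. This defines a probability vector $\mathbf q_i^k$, because $\beta\le\beta_i^k$. Let all other local knowledge be uniform on the simplex, with all vectors independent. If the weights in the groups equal $\beta$, this is the uniform prior in the theorem. It suffices to bound the average MSE under this prior.

Condition on the seed and on all local knowledge except the $\mathbf a_i$ of the selected WDs. The bound below holds for every value of these variables. The groups are disjoint, so each selected WD now contributes $f_i(\mathbf a_i)$ for a fixed map $f_i:\mathcal A\to\mathcal X(\mathbf H_i)$. All other contributions are constant.

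\emph{Step 3: Random exchanges.}
Generate the remaining variables as follows, independently for each group $k$. Take the random objects and the index $r$ of Lemma \ref{imitate} for its selected WDs.
\begin{itemize}
\item For each $t<r$, draw a fair bit $\xi_t$. Give WDs $(j_{2t-1},j_{2t})$ the values $(\bm\alpha_t,\bm\alpha'_t)$ if $\xi_t=0$, and $(\bm\alpha'_t,\bm\alpha_t)$ if $\xi_t=1$.
\item Give WD $j_{2r-1}$ the value $\mathbf a^k=\bm\alpha'_r$.
\item Give every other selected WD a fresh uniform value.
\end{itemize}
The resulting $\mathbf a_i$ are IID uniform, as required.

Let $\Omega$ collect, over all groups, the orderings, the pairs $(\bm\alpha_t,\bm\alpha'_t)$ with $t<r$, the vectors $\bm\alpha_r$, and the fresh values. Let $\bm\xi$ collect the bits, and put $\mathbf a=(\mathbf a^1,\dots,\mathbf a^K)$. Then $\Omega$, $\bm\xi$, $\mathbf a$ and the noise are independent, and $\mathbf a$ is uniform on $\mathcal A^K$.

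An exchange does not alter the class sum. The first $d$ entries of $\mathbf q^k$ therefore equal $\mathbf a^k$ plus a function of $\Omega$. Subtracting this function from the first $d$ entries of $\hat{\mathbf r}^k$ gives an estimator $\hat{\mathbf a}(\mathbf y,\Omega)$ with
\begin{equation}\label{reduce}
\|\hat{\mathbf a}(\mathbf y,\Omega)-\mathbf a\|^2\le\sum_{k=1}^K\|\hat{\mathbf r}^k-\mathbf q^k\|^2 .
\end{equation}

Write $\mathcal L^k$ and $\mathbf u^k$ for $\mathcal L_r$ and $\mathbf u_r$ in group $k$. The list $\mathcal L^k$ is a function of $\Omega$, and $\mathbf u^k$ is a function of $(\Omega,\mathbf a^k)$. Exchange $t$ changes the received signal by exactly $\bm\Delta_t$. Split the noise into $K$ independent $\mathcal N(\mathbf 0,\mathbf I_b/K)$ vectors. Then, for some function $\mathbf c$,
\begin{equation}\label{true}
\mathbf y=\mathbf c(\Omega)+\sum_{k=1}^K(\mathbf u^k+\mathbf z^k).
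\end{equation}
Given $(\Omega,\mathbf a)$, the $\mathbf z^k$ are independent, and $\mathbf z^k$ has the law of $\mathbf z_{\mathcal L^k}$ in (\ref{Z}).

\emph{Step 4: The virtual WD.}
By Lemma \ref{imitate} and Fubini's theorem, there is one matrix $\mathbf H$ with $\|\mathbf H\|_2^2\le G$ such that
\[
\sum_{k=1}^K\E\big[\phi_{\mathcal L^k,\mathbf u^k}(\mathbf H)\big]\le8K\theta=\tfrac14 .
\]
Let $\mathbf v^k\in2\mathcal X(\mathbf H)$ attain the minimum in (\ref{phi}) for $(\mathcal L^k,\mathbf u^k)$. It can be chosen measurably, since a jointly continuous function is minimized over a fixed compact set. Define
\begin{equation}\label{virtual}
\mathbf y'=\mathbf c(\Omega)+\sum_{k=1}^K(\mathbf v^k+\mathbf z^k).
\end{equation}
Given $(\Omega,\mathbf a)$, replace the independent summands of (\ref{true}) one at a time. The conditional laws of $\mathbf y$ and $\mathbf y'$ are then seen to have distance at most $\sum_k\tau_{\mathcal L^k}(\mathbf u^k-\mathbf v^k)$. Averaging gives
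\begin{equation}\label{tv}
\TV\big((\Omega,\mathbf a,\mathbf y),(\Omega,\mathbf a,\mathbf y')\big)\le\tfrac14 .
\end{equation}

\emph{Step 5: The limit of one WD.}
The vector $\mathbf v=\sum_k\mathbf v^k$ lies in a fixed subspace $V$ of dimension $2T$, and $\|\mathbf v\|^2\le4K^2R^2=8K^2TGP$. By (\ref{virtual}), $\mathbf y'$ equals $\mathbf v+\mathbf n$ plus a function of $(\Omega,\bm\xi)$.

We dominate all possible output laws by one law, as in universal coding \cite{shtarkov}. Put $\sigma^2=1+4K^2GP$. Let $\nu$ be the centered Gaussian law with variance $\sigma^2$ along $V$ and variance $1$ along $V^\perp$. Completing the square shows that the density of $\mathcal N(\mathbf v,\mathbf I_b)$ with respect to $\nu$ is at most
\[
\sigma^{2T}\exp\Big(\frac{\|\mathbf v\|^2}{2(\sigma^2-1)}\Big)\le S:=(e\sigma^2)^T .
\]
Thus the probability of any event is at most $S$ times its probability when $\mathbf v+\mathbf n$ is replaced by an independent sample from $\nu$. After this replacement, the estimate is independent of $\mathbf a$.

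A ball of radius $\varepsilon$ in $\mathbb R^D$ has volume at most $(2\pi e\varepsilon^2/D)^{D/2}$. The volume of $\mathcal A^K$ is $(\beta^d/d!)^K\ge(\beta/d)^D$, and $d^2\le D$. Hence
\[
\Pr\big(\|\hat{\mathbf a}(\mathbf y',\Omega)-\mathbf a\|\le\varepsilon\big)\le S\Big(\frac{2\pi e\varepsilon^2}{\beta^2}\Big)^{D/2}.
\]
Take $\varepsilon^2=\beta^2S^{-2/D}/(8\pi e)$. The right side becomes $4^{-D/2}\le1/4$. By (\ref{tv}), $\|\hat{\mathbf a}(\mathbf y,\Omega)-\mathbf a\|>\varepsilon$ with probability at least $1/2$. By (\ref{reduce}), the average MSE is at least
\[
\frac{\varepsilon^2}2=\frac{\beta^2}{16\pi e}\big[e(1+4K^2GP)\big]^{-2T/D}.
\]
Since $16\pi e<137$ and $2T/D=\rho$, the theorem follows. \hfill$\square$

\section{Proof of Proposition \ref{ach}}
Given real numbers $z_{i,1},\dots,z_{i,2T}$ of magnitude at most $A=\sqrt{gP/2}$, WD $i$ sends
\[
x_i[t]=\frac{z_{i,2t-1}+\mathrm j\,z_{i,2t}}{\mathbf w^H\mathbf h_i}.
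\]
This meets the peak constraint. After combining with $\mathbf w$, the PS has the $2T$ sums $\sum_iz_{i,l}$, each with independent $\mathcal N(0,1/2)$ noise.

Let $c_{i,1},\dots,c_{i,D}\in[0,\beta_{\max}]$ list the first $d$ entries of $\beta_i^k\mathbf q_i^k$ over all $k$, with zeros for absent classes. The PS estimates the $D$ sums $\sum_ic_{i,n}$. It obtains the last entry of each class from the requirement that the entries add up to one.

(a) Here $2T=D$. Send $z_{i,l}=Ac_{i,l}/\beta_{\max}$ and rescale at the PS. Each sum has an independent zero-mean error of variance $\beta_{\max}^2/(gP)$. The last entry of a class has $d$ times this variance. The total is $2Kd\,\beta_{\max}^2/(gP)$.

(b) Truncate a base-$Q$ expansion of $c_{i,n}$ after $2T$ digits $c_{i,n,l}\in\{0,\dots,Q-1\}$. The error is at most $Q^{-2T}$. Send
\[
z_{i,l}=\lambda\sum_{n=1}^Dc_{i,n,l}(MQ)^{n-1},\qquad\lambda=A(MQ)^{-D}.
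\]
The PS rounds each observation to a multiple of $\lambda$. Some rounding fails with probability at most $4Te^{-\lambda^2/4}$. Otherwise, the PS reads off every digit sum $\sum_ic_{i,n,l}$, because these sums are less than $MQ$. Each of the $D$ coordinates then has error at most $MQ^{-2T}$, and the total squared error is at most
\[
K(d+d^2)M^2Q^{-4T}\le K^3M^2Q^{-4T}.
\]
Projecting each estimate onto the simplex does not increase its error, and it bounds the total squared error by $2K$ in every case. This gives (\ref{digital}). \hfill$\square$

\section{Proof of Proposition \ref{need}}
\emph{Channel law.}
By the prime number theorem, the interval $[m^8,2m^8]$ contains order $m^8/\log m$ primes. Divide them into consecutive blocks of $m^3$ primes, discarding any remainder. Some block has smallest element $p_0$ and largest element $p_0+W$, where $1\le W=O(m^3\log m)$. For large $m$, we have $mW\le p_0$.

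Let $\mu$ be uniform on the vectors $(1,(p-p_0)/W)^\top$, where $p$ ranges over this block. Let $p_i$ be the prime of WD $i\ge1$. With probability at least $1-m^2/m^3$, no prime occurs in both groups. On this event, the integers
\[
\Pi_k=\prod_{i\in\mathcal M_k}p_i,\qquad k=1,2,
\]
are coprime. They satisfy $p_0^m\le\Pi_k\le(p_0+W)^m\le ep_0^m$.

\emph{Encoding.}
Put
\[
Q=\lfloor p_0^m/m\rfloor,\quad\lambda=4W\sqrt{m\log p_0},\quad P=2e^2\lambda^2p_0^{4m-2}.
\]
Then $\log P=(32+o(1))m\log m$, which gives (\ref{mP}). Each WD truncates the first entry of its local knowledge to two base-$Q$ digits. It sends one digit on each quadrature. The channels are real, so the quadratures do not mix, and we describe one of them.

WD $i\in\mathcal M_k$ with digit $c_i\in\{0,\dots,Q-1\}$ sends $\lambda n_i$, where
\[
n_i=c_i\,\Pi_k/p_i .
\]
This is an integer between $0$ and $ep_0^{2m-1}$, so the peak constraint holds.

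\emph{Decoding.}
Apart from noise, the two antennas receive $\lambda\sum_in_i$ and $(\lambda/W)\sum_i(p_i-p_0)n_i$. Rounding recovers both integer sums on both quadratures, except with probability at most
\[
8\exp\big(-\lambda^2/(4W^2)\big)=8p_0^{-4m}.
\]
The PS then forms
\[
\sum_ip_in_i=\Pi_1U_1+\Pi_2U_2,\qquad U_k=\sum_{i\in\mathcal M_k}c_i .
\]
We have $0\le U_1<mQ\le\Pi_2$, and $\Pi_1$ is invertible modulo $\Pi_2$. Reduction modulo $\Pi_2$ therefore determines $U_1$, and then $U_2$ follows.

The digit sums give the first entry of each class average to within $Q^{-2}$. After projection onto the simplex,
\[
\mathcal E^\ast\le4Q^{-4}+32p_0^{-4m}=O(m^4p_0^{-4m}).
\]
Since $\lambda^2=O(m^7\log^3m)$ and $p_0\ge m^8$, we obtain
\[
P\mathcal E^\ast=O(m^4\lambda^2/p_0^2)=O(m^{-5}\log^3m).
\]
With $\beta=1/m$, this is the claim. \hfill$\square$

\end{document}
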